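# Minimax estimation of the error covariance matrix in nonparametric regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in operator norm of the $p\times p$ error covariance matrix, $p\le n$, in nonparametric regression on $q$ random explanatory variables. The errors are sub-Gaussian, and the design density is unknown but bounded above and below. Every normalized linear combination of the regression functions lies in the unit Hölder ball of order $s$. For $s\le1$, and for $s\ge2$ with $q\ne9$, the minimax risk is, up to a factor $n^{o(1)}$,
$$\sqrt{p/n}+(p/n^2)^{2s/(q+4s)}+n^{-2(s+1)/(q+4)}.$$
When $s\ge2$ and $q>\max(4s,9)$, polynomially many responses can therefore be handled with the same error exponent as one response. No quadratic estimator achieves this. The lower bound holds for all $s$ and $q$, with normal errors independent of the design.

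## 1. Introduction

Let $(y_i;x_i)$, $i=1,\dots,n$, be observations on $p$ responses and $q$ explanatory variables satisfying
$$y_i=\eta(x_i)+\varepsilon_i, \tag{1.1}$$
and let $Y$ be the $n\times p$ matrix with rows $y_i'$. We wish to estimate the covariance matrix $\Sigma$ of the errors. The dimension $q$ and the smoothness $s>0$ are fixed, while $p$ may grow with $n$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a real function $f$, let $\|f\|_s$ be the maximum of the supremum norms of its derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. We assume the following.

**Condition 1.** The $x_i$ are independent, with a common unknown density $g$ on $[0,1]^q$ satisfying $1/2\le g\le2$.

**Condition 2.** $\|u'\eta\|_s\le M$ for every unit vector $u\in R^p$.

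**Condition 3.** The $\varepsilon_i$ are independent, identically distributed, and independent of the design. They have mean $0$, and $E\exp(u'\varepsilon_i)\le\exp(|u|^2)$ for all $u$.

Throughout, $1\le p\le n$ and $0<M\le n^{s/q}$. The case of main interest is $M=1$. Put
$$\mathcal R=\inf_{\hat\Sigma}\ \sup\ E\|\hat\Sigma-\Sigma\|,$$
where the supremum is over all distributions satisfying Conditions 1–3.

Ohtaki [9], extending work of Gasser et al. [6] and others, proposed estimating $\Sigma$ from near replicates before estimating $\eta$, particularly when $p$ or $q$ is large. His estimators have the form
$$\hat\Sigma_V=Y'VY,\qquad \operatorname{tr}V=1, \tag{1.2}$$
where the symmetric matrix $V$ depends only on the design. He obtained bias bounds and limit theorems for fixed $p$. This leaves two questions: how accurately can $\Sigma$ be estimated when both dimensions are large, and is the form (1.2) sufficient?

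Much is known for $p=M=1$. On a regular grid the rate is $n^{-1/2}+n^{-2s/q}$ (Wang et al. [13], Cai et al. [3]). With a random design and $s\le1$, close pairs improve the second term to $n^{-4s/(q+4s)}$ (Robins et al. [10], Shen et al. [11]). Robins asked whether this remains possible for $s>1$ and $q>4s$ without smoothness of $g$. Aronow and Lopatto [1] showed that it does not: the minimax exponent is $2(s+1)/(q+4)$. The upper bound was also obtained by Dobriban et al. [5]. The lower bound of [1] uses error laws that vary with $x$, so it does not cover Condition 3. For a matrix version of the problem in high-dimensional linear models, see Tan et al. [12].

To describe our results, define
$$\Lambda=M^2n^{1/2-2s/q},\qquad \alpha=\Lambda^{q/(q+4)},\qquad \beta(d)=\Lambda^{q/(q+4s)}d^{2s/(q+4s)},$$
$$\psi=n^{-1/2}\{\sqrt p+\beta(p)+\alpha\}. \tag{1.3}$$
For $M=1$, this is the expression in the abstract. We prove $\mathcal R\ge n^{-o(1)}\psi$ for all $s$ and $q$. We construct an estimator attaining $\psi$, up to logarithms, in each of the following cases among others:

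- $s\le1$, or $p\ge\Lambda^2$;
- $s\ge2$ and $q>\max(4s,9)$;
- $s>1$ and $q$ is sufficiently large.

For $M=1$ and integer $s$, this determines the minimax exponent for all $p\le n$, except when $(s,q)=(2,9)$.

In the last two cases, with $M=1$, there are two notable consequences. The exponent does not change as $p$ increases from $1$ to $n^{(s-1)(q-4s)/\{s(q+4)\}}$. Beyond that point, it is the same as for a known uniform design, so the matrix form of Robins's question has an affirmative answer, up to logarithms, once there are enough responses. Estimators of the form (1.2) have neither property while $p$ is polynomially smaller than $n^{1-4s/q}$. Our estimator uses different neighborhood sizes for different linear combinations of the responses, and learns those combinations from the data.

Section 2 defines the estimators. Section 3 bounds their biases, and Section 4 bounds their risks. Section 5 gives the lower bounds. Section 6 treats the class (1.2), and Section 7 states two special cases. The Appendix proves the lower bound for a single response with normal errors.

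The letters $c,C$ denote positive constants depending only on $s,q$ and other explicitly fixed quantities. We write $a\lesssim b$ if $a\le C(\log n)^Cb$, and $a\approx b$ if also $b\lesssim a$. All statements are for sufficiently large $n$, uniformly in $p$ and $M$.

## 2. A class of recursive estimators

A *polynomial* will mean one of degree at most $\lceil s\rceil-1$. Let $D$ be the dimension of the space of real polynomials. Choose $D$ disjoint small balls in the unit cube, centered at a set of points on which polynomial interpolation is unique. Take them so small that the Lagrange polynomials have uniformly bounded coefficients for every choice of one node in each ball.

Partition $[0,1]^q$ into dyadic cubes $Q$ of side $H$, where $H^q$ is within a constant factor of $(\log n)^3/n$. Place a rescaled copy of the $D$ balls in each $Q$.

Split the sample into $K=\lfloor\log_2p\rfloor+1$ folds, each consisting of $2D+2$ groups of equal size. For each fold and each $Q$, proceed as follows.

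- From each of the first two groups, take the first observation in $Q$. Call these $(y_Q;x_Q)$ and $(y_Q^*;x_Q^*)$.
- From the next $D$ groups, take the first observation in the respective balls. Let $\hat\eta_{Q1}$ be the $R^p$-valued polynomial interpolating their responses.
- Obtain $\hat\eta_{Q2}$ in the same way from the last $D$ groups.

All these observations exist with probability at least $1-n^{-2}$. If one is missing, we estimate $\Sigma$ by $0$. For the analysis we may therefore extend each group to an infinite sequence. The selected observations are then independent, each with the conditional distribution on its cube or ball.

Fix a fold, and for $a=1,2$ put
$$r_{Qa}=y_Q-\hat\eta_{Qa}(x_Q),\qquad r_{Qa}^*=y_Q^*-\hat\eta_{Qa}(x_Q^*).$$
For dyadic $h\le H$, let $I_Q(h)$ indicate that $x_Q$ and $x_Q^*$ lie in the same dyadic cube of side $h$. Let $\Pi_h$ be the orthogonal projection in $L^2([0,1]^q)$ onto functions that are polynomial on each such cube. Its kernel satisfies $|K_h(x_Q,x_Q^*)|\le Ch^{-q}I_Q(h)$. With $a\circ b=(ab'+ba')/2$, define
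$$S_h=\frac{\sum_QI_Q(h)\,(r_{Q1}-r_{Q1}^*)\circ(r_{Q2}-r_{Q2}^*)}{2\sum_QI_Q(h)},\qquad 
T_h=H^{2q}\sum_QK_h(x_Q,x_Q^*)\,r_{Q1}\circ r_{Q2}^*, \tag{2.1}$$
where $0/0=0$. Any scale specified below is rounded down to a dyadic number. This affects only constants.

Start with $U_0=R^p$. At step $k=0,\dots,K-1$, let $d=\dim U_k$, choose a scale $\ell_k$, and compute a symmetric matrix $\hat\Gamma_k$ from fold $k$. Compress $\hat\Gamma_k$ to $U_k$, and let $U_{k+1}$ be spanned by the eigenvectors for its $\lfloor d/2\rfloor$ largest eigenvalues. Thus $U_K=\{0\}$. Writing $P_k$ for the orthogonal projection onto $U_k$, set
$$\tilde\Sigma=\sum_{k=0}^{K-1}\big(P_kS_{\ell_k}P_k-P_{k+1}S_{\ell_k}P_{k+1}\big), \tag{2.2}$$
where $S_{\ell_k}$ is computed from fold $k$. The estimator $\hat\Sigma$ is obtained by truncating the eigenvalues of $\tilde\Sigma$ to $[0,2]$.

We use two choices of $\hat\Gamma=\hat\Gamma_k$, both for $s>1$, $d\le\Lambda^2$ and $\ell=\ell_k\le n^{-1/q}$. Put
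$$\nu(d,h)=\Big(\frac d{n^2h^q}\Big)^{1/2},\qquad t_d=(d/\Lambda^2)^{1/(q+4s)},\qquad h_d=t_dn^{-1/q}.$$
Then
$$\nu(d,h_d)=M^2h_d^{2s}=n^{-1/2}\beta(d)\le1. \tag{2.3}$$

**Example 2.1** (Rule A). For $\ell\le h_d$, take $\hat\Gamma=S_{h_d}-S_{c_0h_d}$. The small constant $c_0$ is specified after Lemma 3.2. This rule retains the directions in which the estimate changes most when the neighborhoods shrink.

**Example 2.2** (Rule B). Take $\hat\Gamma=\sum_h\omega_h^2T_h$, summed over dyadic $h$ with $\min(\ell,h_d)\le h\le\ell$, where
$$\omega_\ell=M\ell H^{s-1},\qquad \omega_h=Mh^s\quad(h<\ell). \tag{2.4}$$
This rule retains the directions in which residuals at nearby points are most correlated.

**Remark 2.1.** Close-pair differences with a polynomial correction are due to [1] and [5]. The use of two independent fits follows Newey and Robins [8]. The statistic $T_h$ is of the kind used for quadratic functionals by Bickel and Ritov [2] and in [10]. Recursion on the upper half of a spectrum was used for robust mean estimation by Lai et al. [7]. The inequalities that make it effective here are Lemmas 3.2 and 3.3.

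## 3. Upper bounds for biases

For $x\in Q$, let
$$e(x)=\eta(x)-E\hat\eta_{Q1}(x),\qquad \tilde g(x)=H^qg(x)\Big/\int_Qg.$$
Then $1/4\le\tilde g\le4$. With $R$ ranging over dyadic cubes of side $h$, put $Z_h=\sum_R(\int_R\tilde g)^2$, so that $ch^q\le Z_h\le Ch^q$. Writing $a^{\otimes2}=aa'$, define the non-negative definite matrices
$$B_h=\frac1{2Z_h}\sum_R\int_R\!\int_R\{e(x)-e(z)\}^{\otimes2}\tilde g(x)\tilde g(z)\,dx\,dz,\qquad 
G_h=\int\{\Pi_h(e\tilde g)\}^{\otimes2}.$$
The two interpolants are independent. Given $x_Q,x_Q^*$, the two products in (2.1) therefore have means
$$2\Sigma+\{e(x_Q)-e(x_Q^*)\}^{\otimes2}\quad\text{and}\quad e(x_Q)\circ e(x_Q^*).$$
Hence $ET_h=G_h$, and the ratio of the expected numerator to the expected denominator of $S_h$ is $\Sigma+B_h$.

**Lemma 3.1.** *Let $\bar s=\min(s,1)$. For $x,z$ in the same $Q$,*
$$|e(x)|\le CMH^s,\qquad |e(x)-e(z)|\le CMH^{s-\bar s}|x-z|^{\bar s}. \tag{3.1}$$
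*Moreover, for dyadic $h\le H$,*
$$\operatorname{tr}B_h\le CM^2H^{2(s-\bar s)}h^{2\bar s},\qquad \operatorname{tr}G_h\le CM^2H^{2s},\qquad \|e-\Pi_he\|_{L^2}\le CMh^s. \tag{3.2}$$

*Proof.* Apply Taylor's theorem to $u'\eta$ and maximize over unit vectors $u$. On a cube of side $h$, the Taylor remainder of $\eta$ then has Euclidean norm at most $CMh^s$ and $\bar s$-Hölder constant at most $CMh^{s-\bar s}$.

Interpolation reproduces polynomials, and the Lagrange polynomials on $Q$ are bounded by $C$, with gradients bounded by $C/H$. So the interpolation error of $\eta$ satisfies (3.1) for every choice of nodes. Averaging over the nodes gives (3.1), and the trace bounds follow. The last bound holds because $e-\eta$ is polynomial on each $Q$. ∎

The next lemma shows that a direction with small bias at one scale has small bias at every finer scale.

**Lemma 3.2.** *If $s>1$, then for dyadic $\ell\le h\le H$,*
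$$B_\ell\preceq C_0(\ell/h)^2\,(B_h+M^2h^{2s}I_p).$$

*Proof.* Let $f=u'e$ with $|u|=1$, and let $f_R$ be its Lebesgue average on $R$. By the bounds on $\tilde g$, the quantity $u'B_hu$ is within constant factors of $\sum_R\int_R(f-f_R)^2$.

On a cube $R$ of side $h$, write $f$ as a polynomial plus its Taylor remainder. Equivalence of norms on polynomials modulo constants bounds the squared Lipschitz constant of $f$ on $R$ by
$$Ch^{-2}\Big\{h^{-q}\int_R(f-f_R)^2+M^2h^{2s}\Big\}.$$
The sum of $\int_{R'}(f-f_{R'})^2$ over the subcubes $R'\subset R$ of side $\ell$ is at most $C\ell^2h^q$ times this bound. Summing over $R$ proves the lemma. ∎

We fix a dyadic $c_0<1$ with $C_0c_0^2\le1/2$. Then
$$\tfrac12(B_h-M^2h^{2s}I_p)\preceq B_h-B_{c_0h}\preceq B_h. \tag{3.3}$$

The following bound controls the whole vector $B_\ell u$. It involves only the matrices $G_h$, which can be estimated without bias although $g$ is unknown.

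**Lemma 3.3.** *Let $s>1$, let $h_*\le\ell\le H$ be dyadic, and let $\omega_h$ be as in (2.4). For every unit vector $u$,*
$$|B_\ell u|\le C\sum_{h_*\le h\le\ell}\omega_h\,(u'G_hu)^{1/2}+CM^2h_*^{2s}.$$

*Proof.* Let $f=u'e$, so that $u'G_hu=\|\Pi_h(f\tilde g)\|_{L^2}^2$. By symmetry in $x$ and $z$,
$$B_\ell u=\int b\,f\tilde g,\qquad b(x)=Z_\ell^{-1}\int_{R(x)}\{e(x)-e(z)\}\tilde g(z)\,dz,$$
where $R(x)$ is the cube of side $\ell$ containing $x$.

On each such cube, $b$ is a bounded constant multiple of $e$ plus a constant vector. Lemma 3.1 gives $\|b\|_{L^2}\le C\omega_\ell$ and $\|b-\Pi_hb\|_{L^2}\le CMh^s$ for $h\le\ell$. Decompose
$$b=\Pi_\ell b+\sum_{h_*\le h<\ell}(\Pi_h-\Pi_{2h})b+(b-\Pi_{h_*}b).$$
The term at scale $h$ lies in the range of $\Pi_h$ and has norm at most $C\omega_h$. It therefore contributes at most $C\omega_h(u'G_hu)^{1/2}$.

The last term contributes at most $CMh_*^s\|f\|_{L^2}$. Splitting $f$ in the same way at scale $h_*$, we get
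$$\tfrac14\|f\|_{L^2}^2\le\int f\cdot f\tilde g\le\|f\|_{L^2}\big\{(u'G_{h_*}u)^{1/2}+CMh_*^s\big\}.$$
Since $Mh_*^s\le\omega_{h_*}$, the result follows. ∎

## 4. Upper bounds for the risk

Let $\|A\|_U$ denote the operator norm of the compression of $A$ to a subspace $U$.

**Lemma 4.1.** *Let $U$ have dimension $d\ge1$ and be independent of the fold used in (2.1). If $\nu(d,h)\lesssim1$, then with probability at least $1-n^{-3}$,*
$$\|S_h-\Sigma-B_h\|_U+\|T_h-G_h\|_U\lesssim\nu(d,h).$$

*Proof.* Put $N=\sum_QEI_Q(h)=H^{-2q}Z_h\approx n^2h^q$. The hypothesis gives $d\lesssim N$. Consider either of the families of independent matrices
$$W_Q=I_Q(h)\big\{\tfrac12(r_{Q1}-r_{Q1}^*)\circ(r_{Q2}-r_{Q2}^*)-\Sigma-B_h\big\},$$
$$W_Q=h^qK_h(x_Q,x_Q^*)\,r_{Q1}\circ r_{Q2}^*.$$
For the first family, $\sum_QEW_Q=0$.

Given all design points, each residual is a vector of norm at most $CMH^s\lesssim1$ plus a bounded linear combination of $D+1$ errors. Hence, for unit $u$ and integers $j\ge2$,
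$$E|u'W_Qu|^j\le j!\,A^jEI_Q(h),\qquad A\lesssim1.$$
Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $U$ with at most $9^d$ elements. With probability at least $1-n^{-4}$,
$$\Big\|\sum_Q(W_Q-EW_Q)\Big\|_U\lesssim\sqrt{Nd}+d\lesssim\sqrt{Nd}.$$
This proves the bound for $T_h$.

If $N\ge40\log n$, then $\sum_QI_Q(h)\ge N/2$ with probability at least $1-n^{-5}$, which proves the bound for $S_h$. Otherwise $N\lesssim1\lesssim\nu(d,h)$, and the error of $S_h$ is $\lesssim1$ whether its denominator is zero or positive. ∎

The subspace $U_k$ is independent of fold $k$, and we shall use $O(\log^2n)$ pairs of steps and scales. We work on the event, of probability at least $1-n^{-2}$, where all the corresponding bounds hold.

Let $D_k=P_k-P_{k+1}$. For any matrix $A$,
$$P_kAP_k-P_{k+1}AP_{k+1}=D_kAP_k+P_{k+1}AD_k.$$
The sum (2.2) telescopes to $\Sigma$ if each $S_{\ell_k}$ is replaced by $\Sigma$. Therefore
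$$\sqrt n\,\|\tilde\Sigma-\Sigma\|\lesssim\sum_k\mathcal E_k,\qquad \mathcal E_k=\sqrt n\,\{\nu(\dim U_k,\ell_k)+\|B_{\ell_k}D_k\|\}. \tag{4.1}$$

**Lemma 4.2.** *Let $s>1$, $q>4s$ and $d=\dim U_k\le\Lambda^2$. Let $\ell_k=tn^{-1/q}$, where $t\le1$ and $\nu(d,\ell_k)\lesssim1$. Under Rule A, with $t\le t_d$,*
$$\mathcal E_k\lesssim d^{1/2}t^{-q/2}+\Lambda t^2(d^{-1/2}+t_d^{s-1}). \tag{4.2}$$
*Under Rule B,*
$$\mathcal E_k\lesssim d^{1/2}t^{-q/2}+\Lambda td^{-1/2}+\Lambda^{1/2}d^{1/4}t^{1-q/4}+\beta(d). \tag{4.3}$$
*The second term of (4.3) may be omitted if $\eta$ takes its values in a subspace of dimension at most $d/2$.*

*Proof.* Write $\ell=\ell_k$, and let $u$ be a unit vector in the range of $D_k$. Suppose $\hat\Gamma\preceq\Gamma+aI_p$ on $U_k$, with $\Gamma\succeq0$. The value $u'\hat\Gamma u$ is at most the $(\lfloor d/2\rfloor+1)$th largest eigenvalue of the compression of $\hat\Gamma$. Consequently
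$$u'\hat\Gamma u\le2\operatorname{tr}\Gamma/d+a. \tag{4.4}$$
The trace term may be omitted if $\operatorname{rank}\Gamma\le d/2$.

Under Rule A, Lemma 4.1 and (2.3) give
$$\|\hat\Gamma-(B_{h_d}-B_{c_0h_d})\|_{U_k}\lesssim M^2h_d^{2s}.$$
Using both sides of (3.3), and (4.4) with $\Gamma=B_{h_d}$, we find
$$u'B_{h_d}u\lesssim\operatorname{tr}B_{h_d}/d+M^2h_d^{2s}.$$
Lemma 3.2 and (3.2) then yield
$$u'B_\ell u\lesssim M^2\ell^2(H^{2s-2}/d+h_d^{2s-2}).$$
Since $|B_\ell u|^2\le(\operatorname{tr}B_\ell)\,u'B_\ell u$ and $H\approx n^{-1/q}$, we obtain (4.2).

Under Rule B, put $\Gamma=\sum_h\omega_h^2G_h$. Then $\operatorname{tr}\Gamma\lesssim\omega_\ell^2M^2H^{2s}$. Because $q>4s$, the function $h^{2s}\nu(d,h)$ decreases in $h$, so
$$\|\hat\Gamma-\Gamma\|_{U_k}\lesssim\sum_h\omega_h^2\nu(d,h)\lesssim\omega_\ell^2\nu(d,\ell)+M^4h_d^{4s}.$$
Lemma 3.3 with $h_*=\min(\ell,h_d)$, the Cauchy–Schwarz inequality and (4.4) give
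$$|B_\ell u|\lesssim(u'\Gamma u)^{1/2}+M^2h_d^{2s}\lesssim\omega_\ell MH^sd^{-1/2}+\omega_\ell\,\nu(d,\ell)^{1/2}+M^2h_d^{2s}.$$
This is (4.3). Finally, a subspace containing the values of $\eta$ also contains those of $e$, and hence the range of $\Gamma$. ∎

Rule A is effective when $d$ is small, and Rule B when $d$ is large. Put
$$\gamma_1=\frac{2q(s-1)}{(s+1)q+8s},\qquad \gamma_2=\frac{4(q-4)}{(q+4)(q-6)}\quad(q>6).$$
The following condition ensures that the two ranges meet.

**Condition 4.** $s>1$, $q>\max(4s,6)$, and $\gamma_2\le\gamma_1$.

**Remark 4.1.** The number $\gamma_1$ increases in $s$ and $q$, while $\gamma_2$ decreases to $0$ in $q$. At $(s,q)=(2,10)$, we have $\gamma_1=10/23>3/7=\gamma_2$. Thus Condition 4 holds whenever $s\ge2$ and $q>\max(4s,9)$. It also holds for every $s>1$ when $q$ is sufficiently large.

**Theorem 4.1.** *There is an estimator whose maximum risk under Conditions 1–3 is at most $C(\log n)^C\psi$ in each of the following cases:*

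(i) *$s\le1$ or $p\ge\Lambda^2$;*

(ii) *Condition 4 holds;*

(iii) *$s>1$, $q>4s$ and $p\le\Lambda^{\gamma_1}$;*

(iv) *$s>1$, $q>4s$, and $\eta$ is further required to take its values in some unknown subspace of fixed dimension $m_0$.*

*Proof.* Condition 3 implies $0\preceq\Sigma\preceq2I_p$. Truncation of eigenvalues gives a nearest point of this set in operator norm, so it at most doubles the error. The exceptional events contribute $O(n^{-2})$ to the risk. Also $\psi\le3$, and each choice below has $\nu(d,\ell)\lesssim\psi$, so Lemma 4.1 applies.

(i) Use one scale $\ell$ at every step. Take $\ell=n^{-1/q}$ if $p\ge\Lambda^2$, and $\ell=h_p$ otherwise. The assertion follows from (4.1), (3.2) and (2.3).

In the remaining cases we may suppose $p<\Lambda^2$. It suffices to prove
$$\mathcal E_k\lesssim\sqrt d+\beta(d)+\alpha \tag{4.5}$$
at each step.

(iii) For $d\le\Lambda^{\gamma_1}$, use Rule A with $t=d^{1/q}\Lambda^{-2/(q+4)}$. The requirement $t\le t_d$ is equivalent to $d\le\Lambda^{2q(s-1)/\{s(q+4)\}}$, and so holds. The right side of (4.2) equals
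$$\alpha\,\big(1+d^{2/q-1/2}+d^{2/q}t_d^{s-1}\big).$$
Here $q>4$, and $d^{2/q}t_d^{s-1}\le1$ is equivalent to $d\le\Lambda^{\gamma_1}$. This proves (4.5).

(ii) Use the preceding choice when $d\le\Lambda^{\gamma_1}$. Otherwise $d\ge\Lambda^{\gamma_2}$, and we use Rule B with
$$t=\min\{1,\ d^{1/2}\Lambda^{-4/(q+4)}\}.$$
The second term of (4.3) is at most $\alpha$. If $t=1$, the first term is $\sqrt d$, and the third is
$$\Lambda t_d^{(q+4s)/4}\le\Lambda t_d^{2s}=\beta(d). \tag{4.6}$$
If $t<1$, the first and third terms are
$$\alpha\,\Lambda^{q/(q+4)}d^{-(q-2)/4}\quad\text{and}\quad\alpha\,\Lambda^{(q-4)/\{2(q+4)\}}d^{-(q-6)/8}.$$
The latter is at most $\alpha$ because $d\ge\Lambda^{\gamma_2}$. So is the former, because $q/(q-2)\le(q-4)/(q-6)$.

(iv) For $d\ge2m_0$, use Rule B with $t=1$. The second term of (4.3) is absent, and (4.6) applies. For $d<2m_0$, take any $\hat\Gamma$ and $t=\Lambda^{-2/(q+4)}$. Then (3.2) gives $\mathcal E_k\lesssim d^{1/2}t^{-q/2}+\Lambda t^2\le C\alpha$. ∎

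## 5. Lower bounds and the minimax rate

We use the standard testing bound. Suppose two priors are supported on covariance matrices at distance at least $\delta$ from each other, and their mixtures have total variation distance at most $1/2$. Then the minimax risk is at least $\delta/8$.

Let $\mathcal U=\{\pm p^{-1/2}\}^p$. The next calculation is of a familiar kind; compare Cai and Ma [4].

**Lemma 5.1.** *Let $A$ be a symmetric $n\times n$ matrix with $\|A\|\le1/2$ and $\operatorname{tr}A^2\le p/100$. The mixture of $N(0,I_{np}+A\otimes uu')$, with $u$ uniform on $\mathcal U$, is within total variation distance $1/10$ of $N(0,I_{np})$.*

*Proof.* Let $u,v$ be independent and uniform on $\mathcal U$. Gaussian integration gives
$$1+\chi^2=E\det\{I_n-(u'v)^2A^2\}^{-1/2}\le E\exp\{(u'v)^2\operatorname{tr}A^2\}\le(1-1/50)^{-1/2}.$$
The last inequality holds because $\sqrt p\,u'v$ is a normalized sum of independent signs. The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

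**Theorem 5.1.** *For all $s>0$, $q\ge1$ and $\tau>0$,*
$$\mathcal R\ge cn^{-\tau}\psi.$$
*This holds already for normal errors and regression functions $\eta=uf$ with $u\in\mathcal U$ and $\|f\|_s\le M$. If in addition $g\equiv1$, the minimax risk is still at least*
$$c(\log n)^{-2}n^{-1/2}\{\sqrt p+\beta(p)\}.$$

*Proof.* We treat the three terms of (1.3) separately. For the first two, take $g\equiv1$, and compare with $\eta=0$, $\Sigma=I_p$.

For the first term, take $\eta=0$ and $\Sigma=I_p+\delta uu'$, where $\delta=\sqrt{p/n}/10$. Lemma 5.1 applies with $A=\delta I_n$.

For the second term, we may assume $p\le\Lambda^2$, since otherwise $\beta(p)\le\sqrt p$. Put $h=h_p$ and $\delta=M^2h^{2s}/\log^2n$. Choose a smooth $\phi$ supported in $[-1,1]^q$ with $\sum_{v\in Z^q}\phi^2(\cdot-v)=1$. For independent standard normal variables $z_v$, set
$$f(x)=\sqrt\delta\sum_vz_v\phi(x/h-v),\qquad \eta=uf,\qquad \Sigma=I_p-\delta uu'.$$
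Only polynomially many $z_v$ are involved. Hence $\|f\|_s\le C\sqrt\delta\,h^{-s}\max|z_v|\le M$ with probability $1-o(1)$. Conditioning the prior on this event changes the mixture by $o(1)$.

Without that conditioning, $Y$ given $u$ and the design is centered normal with covariance $I_{np}+A\otimes uu'$. Here $A_{ii}=0$ and $|A_{ij}|\le\delta\,1\{|x_i-x_j|_\infty\le2h\}$. Since $nh^q\le1$, every row of $A$ has at most $\log n$ nonzero entries with probability $1-o(1)$, and then $\|A\|\le1/\log n$. By (2.3),
$$E\operatorname{tr}A^2\le C\delta^2n^2h^q=Cp/\log^4n.$$
Thus Lemma 5.1 applies with probability $1-o(1)$, and the risk is at least $\delta/8$.

The third term is dominated by the first two if $s\le1$ or $\Lambda<1$. Otherwise fix $u\in\mathcal U$, and take $\eta=uf$ and $\Sigma=I_p+(\sigma^2-1)uu'$. The components of $y_i$ orthogonal to $u$ carry no information, so Theorem A.1 gives the required bound. ∎

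Combining Theorems 4.1 and 5.1, we obtain the main result.

**Theorem 5.2.** *Let $1\le p\le n$ and $0<M\le n^{s/q}$. In each of cases (i)–(iv) of Theorem 4.1, and for every $\tau>0$, the minimax risk lies between $cn^{-\tau}\psi$ and $C(\log n)^C\psi$.*

## 6. Inefficiency of quadratic estimators

The next theorem allows arbitrary neighborhoods and weights. The matrix $V$ need not be non-negative definite.

**Theorem 6.1.** *Let $s>1$, $2\le p\le\Lambda^2$ and $\tau>0$. The maximum risk $\mathcal R_V$ of any estimator (1.2) satisfies*
$$\mathcal R_V\ge cn^{-1/2-\tau}\,\alpha\,p^{2/(q+4)}. \tag{6.1}$$

*Proof.* Take standard normal errors and $\eta=(f,0,\dots,0)'$, with $\|f\|_s\le M$. Let $\mathbf f=(f(x_1),\dots,f(x_n))'$, and write the first column of $Y$ as $\mathbf f+z$. Jensen's inequality, applied conditionally on the design to the $(1,1)$ element, gives $E|\mathbf f'V\mathbf f|\le\mathcal R_V$.

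Given the design and $z$, the other $p-1$ elements of the first column of $\hat\Sigma_V$ are independent $N(0,|V(\mathbf f+z)|^2)$. Hence $E|V(\mathbf f+z)|\le C\mathcal R_V/\sqrt p$. Jensen's inequality, and separately the choice $f=0$, yield
$$E|V\mathbf f|+E(\operatorname{tr}V^2)^{1/2}\le C\mathcal R_V/\sqrt p.$$
Here we used the equivalence of the first and second moments of the norm of a Gaussian vector.

Now apply the same $V$ to the single response $y=p^{-1/4}\mathbf f+\sigma z$, where $1\le\sigma^2\le2$. We have
$$y'Vy-\sigma^2=p^{-1/2}\mathbf f'V\mathbf f+2\sigma p^{-1/4}\mathbf f'Vz+\sigma^2(z'Vz-1),$$
so $E|y'Vy-\sigma^2|\le C\mathcal R_V/\sqrt p$.

This scalar problem has radius $Mp^{-1/4}$, and its value of $\Lambda$ is $\Lambda/\sqrt p\ge1$. Theorem A.1 therefore gives
$$C\mathcal R_V/\sqrt p\ge n^{-1/2-\tau}(\Lambda/\sqrt p)^{q/(q+4)},$$
which is (6.1). ∎

## 7. Some special cases

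**Corollary 7.1.** *Let $M=1$ and $p=\lfloor n^\kappa\rfloor$, where $0\le\kappa\le1$, and suppose Condition 4 holds. Put*
$$\kappa_0=\frac{(s-1)(q-4s)}{s(q+4)}.$$
*Then*
$$\mathcal R=n^{o(1)}\times\begin{cases}n^{-2(s+1)/(q+4)},&0\le\kappa\le\kappa_0,\\ (p/n^2)^{2s/(q+4s)},&\kappa_0\le\kappa\le1-4s/q,\\ \sqrt{p/n},&1-4s/q\le\kappa\le1.\end{cases}$$
*For $\kappa\ge\kappa_0$, the exponent is the same as for a known uniform design. For $0<\kappa<1-4s/q$, the maximum risk of every estimator (1.2) exceeds $\mathcal R$ by at least a positive power of $n$.*

*Proof.* The first two assertions follow from Theorems 5.1 and 5.2 by comparing the terms of (1.3). For the last, $\sqrt p\le\beta(p)$ in the stated range, and
$$\alpha p^{2/(q+4)}=\Lambda(p/\Lambda^2)^{2/(q+4)},\qquad \beta(p)=\Lambda(p/\Lambda^2)^{2s/(q+4s)}.$$
Since $2s/(q+4s)>2/(q+4)$, the first quantity exceeds both $\alpha$ and $\beta(p)$ by a power of $n$. Theorem 6.1 completes the proof. ∎

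**Example 7.1.** Let $s=2$ and $q=16$. A single variance can be estimated with error $n^{-3/10}$, and no better exponent is possible. Up to logarithms, the entire covariance matrix of $n^{1/5}$ responses can be estimated with the same error in operator norm. Every estimator (1.2) loses a factor $p^{1/10}n^{-o(1)}$ in this range.

The smoothness assumption can also be imposed on each response separately, as in [9].

**Corollary 7.2.** *Replace Condition 2 by $\|\eta_j\|_s\le1$ for $j=1,\dots,p$. If Condition 4 holds and $p\le n^{2s/q}$, the minimax risk is*
$$n^{o(1)}\big\{p^{q/(q+4)}n^{-2(s+1)/(q+4)}+p^{(q+2s)/(q+4s)}n^{-4s/(q+4s)}\big\}.$$

*Proof.* This class satisfies Condition 2 with $M=\sqrt p$. It contains all the functions $uf$ used in Theorem 5.1 for that value of $M$. Since $p\le\Lambda^2$, the first term of (1.3) may be dropped. ∎

**Remark 7.1.** Outside the cases of Theorem 4.1, we do not know whether the lower bound is sharp for all $p$. The estimators use the values of $s$ and $M$, and we have not determined the factors of order $n^{o(1)}$.

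## Appendix. A lower bound for one normal response

**Theorem A.1.** *Let $p=1$, $s>1$, $0<M\le n^{s/q}$, $\Lambda\ge1$ and $\tau>0$. Under Conditions 1–3 with $N(0,\sigma^2)$ errors, $1\le\sigma^2\le2$, the minimax absolute-error risk for $\sigma^2$ is at least $n^{-1/2-\tau}\Lambda^{q/(q+4)}$ for large $n$.*

The use of cardinal functions, a reweighted prior and connected components follows Aronow and Lopatto [1]. To treat normal errors, we build the priors from independent random fields and match conditional cumulants by finite differences.

Suppose a function $\Phi(\xi_1,\dots,\xi_m;\zeta_1,\zeta_2)$, with all arguments in $R^q$, is the Fourier transform of a complex measure $\mu$. Define
$$\|\Phi\|_*=\int(1+|w_1|)^s(1+|w_2|)^s\,d|\mu|,$$
where $w_1,w_2$ are the frequencies of $\zeta_1,\zeta_2$. This norm is submultiplicative. It does not increase when two of the $\xi$ arguments are identified.

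**Lemma A.1.** *Fix an integer $L\ge1$, and let $n^{-1}\le t\le1$. There are real functions $\Phi_m(\xi_1,\dots,\xi_m;\zeta_1,\zeta_2)$, $1\le m\le L$, with the following properties.*

(a) *$\|\Phi_m\|_*\le C(\log n)^Lt^{-2}$, and $\Phi_m$ vanishes unless all its arguments are within distance $3$ of $\zeta_2$.*

(b) *For distinct points $\xi_i$, $i\in\mathcal C$, with $|\mathcal C|\le L$, and for $j,l\in\mathcal C$,*
$$\sum_{m=1}^L\ \sum_{i_1,\dots,i_m\in\mathcal C}\Phi_m(\xi_{i_1},\dots,\xi_{i_m};\xi_j,\xi_l)=\chi_j\,1\{j=l\}. \tag{A.1}$$
*Here $0\le\chi_j\le1$, and $\chi_j=1$ whenever $\prod_{i\ne j}\min(1,|\xi_i-\xi_j|)\ge t$.*

*Proof.* Choose a smooth $\rho$ with $0\le\rho\le1$, equal to $1$ on $|z|\le1/2$ and to $0$ on $|z|\ge1$. Put $\bar\rho=1-(1-\rho)^2$ and $a(z)=z\rho(z/2)$. Let
$$\pi_0=1-\bar\rho,\qquad \pi_k(z)=\bar\rho(2^{k-1}z)-\bar\rho(2^kz)\quad(k\ge1).$$
For $z\ne0$, the $\pi_k(z)$ form a probability distribution, supported on those $k$ with $2^k\le2/\min(1,|z|)$.

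For a pair $i\ne j$, write $z=\xi_i-\xi_j$, and define
$$b_0^{ij}=\{1-\rho(\zeta_1-\xi_j)\}\{1-\rho(\zeta_2-\xi_j)\}-1,$$
$$b_k^{ij}=\pi_k(z)\,|z|^{-4}\,\{z'a(\zeta_1-\xi_j)\}\{z'a(\zeta_2-\xi_j)\}\quad(k\ge1).$$
The matrix function $\pi_k(z)zz'/|z|^4$ is $4^{k-1}$ times a dilation of a fixed smooth function with compact support. Dilation preserves the $L^1$ norm of a Fourier transform, and this factor does not involve $\zeta_1,\zeta_2$. Hence $\|b_k^{ij}\|_*\le C4^k$.

Consider the formal power series
$$\sum_{i\in\mathcal C}\rho(\zeta_1-\xi_i)\rho(\zeta_2-\xi_i)\prod_{j\ne i}\Big(1+\sum_{k\ge0}w^kb_k^{ij}\Big), \tag{A.2}$$
and add its coefficients of degree at most $k_*=\lfloor L+\log_2(1/t)\rfloor$.

The factor indexed by $j$ vanishes if $\zeta_1=\xi_j$ or $\zeta_2=\xi_j$. At $\zeta_1=\zeta_2=\xi_i$, it equals $\sum_kw^k\pi_k(\xi_i-\xi_j)$. The sum of coefficients therefore takes the values on the right of (A.1). Specifically, $\chi_i$ is the probability that independent variables with these distributions have sum at most $k_*$. The support property of $\pi_k$ gives the assertion about $\chi_i$.

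Expanding the products in (A.2) expresses the sum of coefficients through sums over at most $L$ distinct indices. The resulting kernels have norm at most $C(k_*+1)^L4^{k_*}$ and the support stated in (a). By inclusion–exclusion, a sum over distinct indices is a fixed linear combination of unrestricted sums with some arguments identified. Collecting the terms with $m$ remaining indices defines $\Phi_m$. ∎

*Proof of Theorem A.1.* Fix $0<\tau<1$, and put
$$L=\lceil2/\tau\rceil,\quad h=n^{-(1+\tau)/q},\quad t=\Lambda^{-2/(q+4)},\quad \lambda=n^{-\tau/(L+3)},$$
$$\delta=n^{-\tau}M^2h^{2s}t^2=n^{-1/2-\tau(1+2s/q)}\alpha.$$
We construct priors with variances $1$ and $1+\delta$ whose mixtures have total variation distance $o(1)$. Since $\tau$ is arbitrary, this suffices. Write $\xi_i=x_i/h$.

*Step 1: random fields.* Expand the Fourier representation of $\Phi_m$ into products of sines and cosines, and normalize the measure. With a common number $B=C(\log n)^Lt^{-2}$, this gives
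$$\Phi_m(z_1,\dots,z_m;z_{m+1},z_{m+2})=B\,E\prod_{k=1}^{m+2}f_k(z_k).$$
The random functions $f_k$ are bounded by $1$. The last two are multiples, by numbers in $[-1,1]$, of functions $(1+|w|)^{-s}\cos(w'z+\vartheta)$, so their Hölder norms are at most $C$.

At each site $v\in Z^q$, take an independent copy $(f_{v,k})_k$. Independently, take signs $(\epsilon_{v,k})_k$ that are uniform subject to having product $1$. Let $\phi_{m+2}$ be smooth, supported in $[-1,1]^q$, with integer translates summing to $1$. For $k\le m+1$, let $\phi_k$ be smooth, supported in $[-5,5]^q$, and equal to $1$ on $[-4,4]^q$. Define
$$F_k(z)=\sum_v\epsilon_{v,k}\,\phi_k(z-v)f_{v,k}(z).$$
These fields are bounded by $C$, as are the Hölder norms of the last two. Every proper subset of the signs at a site is independent and uniform. Therefore
$$E\prod_{k\in A}F_k(z_k)=\begin{cases}\Phi_m(z_1,\dots,z_{m+2})/B,&A=\{1,\dots,m+2\},\\0,&A\text{ a nonempty proper subset.}\end{cases} \tag{A.3}$$

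*Step 2: the priors.* Fix an integer $J\ge4(L+3)/\tau$. Solving a Vandermonde system and clearing denominators, we find integers $w(0),\dots,w(J)$ and $w_0\ge1$ such that
$$\sum_{j=0}^Jw(j)j^k=w_0\,1\{k=1\},\qquad 0\le k\le J. \tag{A.4}$$
For $a\in\{0,\dots,J\}^{m+2}$, put $W(a)=\prod_kw(a_k)$. Define $\mu_m>0$ by
$$w_0^{m+2}\lambda^m\mu_m^2=B\delta/2. \tag{A.5}$$
Then $\mu_m^2\le C(\log n)^L\lambda^3M^2h^{2s}$, so $\mu_m\le\lambda Mh^s\le\lambda$ for large $n$.

A *term of type $(m,a)$* is the following pair of random functions, built from a fresh copy of the fields:
$$\lambda\sum_{k\le m}a_kF_k(x/h),\qquad \mu_m\sum_{k=m+1}^{m+2}a_kF_k(x/h).$$
Under hypothesis $\pm$, add together $\max(\pm W(a),0)$ independent terms of each type. Call the resulting pair $(U,\eta)$, and put $g=e^U/\int e^U$.

The number of terms is bounded. Hence $|U|+|\eta|\le C\lambda$ and $\|\eta\|_s\le C\lambda M$, so Conditions 1 and 2 hold.

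Define the prior by reweighting the law of the site variables in proportion to $(\int e^U)^n$. The joint law of these variables and the design then has density proportional to $\exp\sum_iU(x_i)$, relative to their original product law and Lebesgue measure. Since $\sum_jw(j)=0$, each value of $(m,a_1,\dots,a_m)$ occurs equally often under the two hypotheses. Thus the design has the same marginal law under both.

Take $\sigma^2=1$ under $+$, and $\sigma^2=1+\delta$ under $-$.

*Step 3: the design.* Join $i$ and $j$ when $|\xi_i-\xi_j|_\infty\le10$. Conditioning on $g$ and counting trees on $L+1$ vertices, we see that a component with more than $L$ vertices exists with probability at most
$$Cn^{L+1}h^{qL}=Cn^{1-\tau L}=o(1).$$

Put $d_{ij}=\min(1,|\xi_i-\xi_j|)$, and call $i$ *exceptional* if $\prod_{j\ne i}d_{ij}<t$. In that case $\prod_{j\ne i}\max(t,d_{ij})\le t$. Conditionally on $g$ and $x_i$, Markov's inequality bounds the probability of this event by
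$$t^q\,E\prod_{j\ne i}\max(t,d_{ij})^{-q}\le t^q(1+Ch^q\log n)^n\le2t^q.$$
Hence the number $N_0$ of exceptional indices satisfies
$$\delta^2EN_0\le2nt^q\delta^2\le2n^{-2\tau}. \tag{A.6}$$

*Step 4: conditional characteristic functions.* Fix a design with distinct points and all components of size at most $L$. Different components involve disjoint sets of sites. By Step 2, the contributions of different terms, and of different components, remain independent given the design.

Fix a component $\mathcal C$, and let $\theta\in R^{\mathcal C}$ satisfy $|\theta|_\infty\le\log n$. For given $m$, put
$$X_k=\sum_{i\in\mathcal C}F_k(\xi_i)\quad(k\le m),\qquad X_k=\sqrt{-1}\,\frac{\mu_m}\lambda\sum_{i\in\mathcal C}\theta_iF_k(\xi_i)\quad(k>m).$$
Let $\Psi(z)=\log E\exp\sum_kz_kX_k$, with expectation under the original product law. Since $|X_k|\le C\log n$, the function $\Psi$ is analytic and bounded by $1$ on a polydisc of radius $c/\log n$. At $z=\lambda a$, its Taylor remainder after total degree $J$ is therefore
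$$O((\lambda\log n)^{J+1})=O(n^{-4}).$$

A term of type $(m,a)$ contributes the factor $\exp\{\Psi(\lambda a)-\Psi(\lambda a^\circ)\}$ to the conditional characteristic function of $(\eta(x_i))_{i\in\mathcal C}$. Here $a^\circ$ is $a$ with its last two coordinates set to zero. By (A.4),
$$\sum_aW(a)\{\Psi(\lambda a)-\Psi(\lambda a^\circ)\}=(w_0\lambda)^{m+2}\,\partial_1\cdots\partial_{m+2}\Psi(0)+O(n^{-4}).$$
The derivative is the joint cumulant of the $X_k$. By (A.3), it equals $E\prod_kX_k$.

Sum over $m$, and use (A.3), (A.5) and (A.1). The conditional characteristic functions under the two hypotheses then satisfy
$$\varphi_+(\theta)=\varphi_-(\theta)\exp\Big\{-\frac\delta2\sum_{i\in\mathcal C}\chi_i\theta_i^2+O(n^{-4})\Big\}. \tag{A.7}$$

*Step 5: comparison of the samples.* Given the design, introduce an intermediate law in which $\eta$ is drawn as under $-$, and the $i$th error is $N(0,1+\delta\chi_i)$.

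On a component, its characteristic function differs from that of the responses under $+$ by $O(n^{-4})$ in $L^1$. This follows from (A.7) when $|\theta|_\infty\le\log n$, and from the Gaussian factors elsewhere. By Fourier inversion, the densities differ uniformly by $O(n^{-4})$. Both laws put mass $O(n^{-4})$ outside $[-\log n,\log n]^{\mathcal C}$. Their total variation distance is therefore $O(n^{-3})$ on one component, and $O(n^{-2})$ on the whole sample.

Finally, the intermediate law and the law under $-$ differ only in the error variances at exceptional indices. Their Kullback–Leibler divergence is at most $\delta^2N_0$. Averaging over the common law of the design, and using (A.6) and Pinsker's inequality, completes the proof. ∎
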